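# Fastest Distributed Consensus with Nonnegative Nonsymmetric Weights Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

*Abstract*—With symmetric weights, the Fastest Distributed Consensus (FDC) problem is a semidefinite program. We show that it becomes intractable when the weights are nonnegative but need not be symmetric. For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish undirected networks on which one constant doubly stochastic matrix computes the exact average in finite time from networks on which every such matrix has Second Largest Eigenvalue Modulus (SLEM) above $1-\varepsilon$. Hence, unless P = NP, the spectral gap of the fastest nonreversible Markov chain with uniform stationary distribution cannot be approximated within any constant factor in polynomial time. The hard networks are hybrids of a complete mesh and many copies of one branch. For every fixed branch we also determine the optimal SLEM in the limit where the number of copies, and then the number of mesh nodes per copy, grows. Negative weights are not covered.

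## I. INTRODUCTION

The nodes of a sensor network often need the average of their measurements, although each can communicate only with its neighbors. In distributed consensus, every node repeatedly replaces its value by a fixed weighted combination of the values around it. The FDC problem of Xiao and Boyd [1] asks for the weights that converge fastest. With nonnegative weights, it is the problem of the fastest mixing Markov chain with uniform stationary distribution.

For symmetric weights, both problems are semidefinite programs [1], [2], and special topologies have analytical solutions. Jafarizadeh and Jamalipour [3] solved the case of identical stars attached to a complete multipartite core. They found that the rate is governed mainly by the size of the stars, and does not depend on the number of stars in each part of the core. They proposed extending their analysis to general topologies.

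Symmetry can cost a great deal of speed [4]. Nonsymmetric doubly stochastic matrices can even have SLEM zero on sparse or poorly expanding graphs [5], [6]. Xiao and Boyd noted that the nonsymmetric problem is nonconvex and appears very hard, and it has been approached by numerical search [7]. NP-hardness is known for related stabilization problems whose input contains numerical constraints on the entries [8]. Hamiltonian cycles are also known to optimize certain hitting-time objectives [9], [10], but a walk around a Hamiltonian cycle is periodic and has SLEM one. We know of no earlier hardness result for FDC, whose only input is a graph.

In this work we prove that the nonnegative problem is NP-hard, with a gap between SLEM zero and any constant below one. We start from the observation of [3] that the branches of a hybrid control its rate. We show that a large mesh with nonsymmetric weights can cancel the slow modes created by traffic through the branches. The modes inside the branches remain, and a suitable branch encodes the Hamiltonian path problem.

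The upper bound makes the transit time through the network geometric. The lower bound uses traces of powers and a random walk argument. We amplify the gap by substituting a graph into itself, an idea used for longest paths by Karger, Motwani and Ramkumar [11]. Our reduction does not need the PCP theorem.

Section II reviews the required tools. Section III introduces the hybrid networks and states the results, which are proved in Section IV. Section V evaluates some examples, and Section VI concludes the paper.

## II. PRELIMINARIES

This section fixes the notation and records two elementary tools. We write $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the all-ones vector.

### A. Distributed Consensus

Let $\mathcal G$ be a connected undirected graph with $N$ nodes. A *weight matrix* for $\mathcal G$ is a nonnegative matrix $W$ with $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$ and $W_{ij}=0$ for distinct nonadjacent nodes $i,j$. Put $\Pi=\mathbf 1\mathbf 1^\top/N$. The asymptotic convergence factor of the iteration $x(t+1)=Wx(t)$ is $\mathrm{SLEM}(W)=\rho(W-\Pi)$. The problem studied here is

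$$\rho^*(\mathcal G)=\min\{\mathrm{SLEM}(W): W\text{ is a weight matrix for }\mathcal G\}. \tag{1}$$

The minimum exists by compactness. It is zero exactly when some weight matrix satisfies $W^{N-1}=\Pi$, that is, computes the exact average in finite time.

### B. Traces of Powers

Let $A_1,\dots,A_k$ be principal submatrices of a weight matrix $W$ on disjoint sets of nodes. The trace of a power is a sum of nonnegative weights of closed walks. Therefore

$$\sum_{i=1}^k\operatorname{tr}A_i^t\ \le\ \operatorname{tr}W^t\ \le\ 1+N\,\mathrm{SLEM}(W)^t\qquad(t\ge1). \tag{2}$$

### C. Transit Matrices

A *transit matrix* is a nonnegative square matrix $A$ with row and column sums at most one and $\rho(A)<1$. Its inlet, outlet and generating function are

$$a=\mathbf 1-A^\top\mathbf 1,\qquad z=\mathbf 1-A\mathbf 1,\qquad f_A(y)=y\,a^\top(I-yA)^{-1}z .$$

Think of flow that enters according to $a$, moves according to $A$ and leaves according to $z$. The coefficient of $y^i$ is the amount of flow that makes exactly $i$ node visits. Generating functions add under direct sums. Since $(I-A)^{-1}z=\mathbf 1$ and $a^\top(I-A)^{-1}=\mathbf 1^\top$, we have

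$$f_A(1)=a^\top\mathbf 1=z^\top\mathbf 1>0,\qquad f_A'(1)=\text{the number of nodes}. \tag{3}$$

The *closure* $W=A+za^\top/f_A(1)$ is doubly stochastic. The determinant formula for a rank-one update gives

$$\det(I-yW)=\det(I-yA)\left(1-\frac{f_A(y)}{f_A(1)}\right). \tag{4}$$

## III. MAIN RESULTS

A *branch* $B$ is a connected graph with $b\ge2$ nodes, of which $c\ge1$ are designated as *ports*. The hybrid network $\mathcal G(B,k,N)$ consists of $k$ disjoint copies of $B$ and $N-kb\ge1$ *mesh nodes*. Each mesh node is joined to every other mesh node and to every port.

A matrix $A$ on $B$ is *admissible* if it is nonnegative, vanishes at distinct nonadjacent nodes, and has row and column sums at most one, with equality at all nodes that are not ports. Every weight matrix of the hybrid restricts to an admissible matrix on each copy. Define

$$r(B)=\min\{\rho(A):A\text{ is admissible}\}.$$

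We have $r(B)<1$, as a lazy symmetric walk with a leak at one port shows.

*Theorem 1 (The branch determines the rate):* For every branch $B$ the following hold.

(i) For each $\delta>0$ there is a constant $C=C(B,\delta)$ such that
$$\rho^*(\mathcal G(B,k,N))\le r(B)+\delta\qquad\text{for all }k\ge1,\ N\ge Ck .$$
If $r(B)=0$, then $\rho^*(\mathcal G(B,k,N))=0$ whenever $N\ge2(ck+4)(b+2)^4$.

(ii) If $k\to\infty$ with $N/k$ bounded, then $\liminf\rho^*(\mathcal G(B,k,N))\ge r(B)$.

(iii) We have $r(B)=0$ if and only if the nodes of $B$ can be partitioned into paths whose ends are ports. A single port counts as such a path.

*Theorem 2 (Hardness):* Fix $0<\varepsilon<1$. For the nonnegative problem (1), it is NP-hard to distinguish between
$$\rho^*(\mathcal G)=0\qquad\text{and}\qquad\rho^*(\mathcal G)>1-\varepsilon ,$$
even when $\mathcal G$ is a hybrid network whose branch has two ports.

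*Corollary 1:* Unless P = NP, no polynomial-time algorithm approximates the optimal gap $1-\rho^*(\mathcal G)$ within a constant factor. Under the Exponential Time Hypothesis, there is $c_0>0$ such that none achieves the factor $N^{c_0/\log\log N}$. Both statements remain true if all diagonal weights are required to be at least $1/2$.

## IV. PROOF OF THE MAIN RESULTS

Subsections A and B prove Theorem 1. The proof of its part (ii) needs exponentially many copies of the branch, so Theorem 2 requires a separate lower bound. This is given in subsections C–F.

### A. Weights for the Mesh

Write $r=r(B)$. We may assume $r+\delta<1$. We build a transit matrix on the whole hybrid whose generating function is nearly geometric, and then take its closure.

*Step 1: enclosing the branches.* Put on each copy an admissible matrix $A_B$ with $\rho(A_B)=r$. Let $a$ and $z$ be its inlet and outlet. They are supported on the ports and have the same sum $\omega\le c$.

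Assign $c$ entry nodes and $c$ exit nodes of the mesh to each copy, with these weights:

- $a_x/c$ from each entry node to port $x$;
- $z_x/c$ from port $x$ to each exit node;
- $(1-\omega/c)/c$ from each entry node to each exit node.

This gives a transit matrix, called a *module*, whose inlet and outlet are supported on mesh nodes. Its generating function $f$ is analytic for $|y|<1/r$ and satisfies $f(0)=0$, $f(1)=c$ and $f'(1)=b+2c$.

Write $f(y)=y[\lambda(y)+(1-y)^2g(y)]$, where $\lambda$ has degree at most one and $g$ is analytic in the same disc. For $J\ge4$, obtain $\hat f$ by replacing $g$ with its Taylor polynomial of degree $J-3$ at zero. Then $\deg\hat f\le J$ and

$$f(y)=\hat f(y)+(1-y)^2e(y), \tag{5}$$

where $e\to0$ uniformly on $|y|\le1/(r+\delta)$ as $J\to\infty$. The coefficients of $\hat f$ are bounded in modulus by an integer $K\ge1$ independent of $J$. If $r=0$, then $f$ is a polynomial of degree at most $b+2$ with coefficients in $[0,c]$. In that case we take $J=b+2$ and $K=c$, and then $e=0$.

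*Step 2: the target.* Define $\beta\in(0,1)$ by $1+\beta+\dots+\beta^{J-1}=J-1$. For $0\le i\le J-1$, concavity gives
$$\frac{i}{J-1}(1-\beta^{J-1})\le1-\beta^i\le i(1-\beta).$$
The middle terms sum to one. Hence

$$\beta^{J-1}\ge\tfrac12,\qquad 1-\beta\ge2/J^2. \tag{6}$$

Put $\Phi=(kK+4)J^2$ and
$$F(y)=\Phi(1-\beta)\sum_{i=1}^J\beta^{i-1}y^i+\Phi\beta^Jy^J .$$
Then $F(1)=\Phi$ and $F'(1)=\Phi(J-1)$. The polynomial $P=F-k\hat f$ has $P(0)=0$, and both $P(1)$ and $P'(1)$ are integers. By (6), its coefficients of $y,\dots,y^J$ are at least $4$, and the last is at least $\Phi\beta^J+4$.

*Step 3: realizing $P$ in the mesh.* A *line* is a directed path with unit weights. A line with $i$ nodes has generating function $y^i$.

To obtain fractional coefficients, let $i\ge2$ and $0\le\theta<1$. Take lines with $i-1$ and $i$ nodes, and one extra node. Join the ends of the two lines to the extra node with weights $1-\theta$ and $\theta$, respectively. This transit matrix is nilpotent and has generating function

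$$2y^i+\theta y^{i-1}(1-y)^2. \tag{7}$$

Divide $P(y)/y$ by $(1-y)^2$. The remainder has integer coefficients, because $P(1)$ and $P'(1)$ are integers. Take the fractional parts of the coefficients of the quotient. This gives $\theta_2,\dots,\theta_{J-1}\in[0,1)$ and integers $n_i$ such that
$$P(y)=\sum_{i=2}^{J-1}\bigl[2y^i+\theta_iy^{i-1}(1-y)^2\bigr]+\sum_{i=1}^Jn_iy^i .$$
Every coefficient of the first sum is at most $4$. Thus $n_i\ge0$ and $n_J\ge\Phi\beta^J$.

Place in the mesh one matrix (7) for each $\theta_i$, and $n_i$ further lines with $i$ nodes, all on disjoint new nodes. Together with the $k$ modules, they have generating function $F+k(1-y)^2e$. By (3), they occupy $\Phi(J-1)$ nodes in total.

*Step 4: the geometric tail.* Suppose that $N\ge2\Phi J^2$. Then $R\ge\Phi J^2$ mesh nodes remain, and we call them the *pool*. Give the pool the matrix $(\beta/R)\mathbf 1\mathbf 1^\top$. Join the end of each of the $n_J$ lines with $J$ nodes to each pool node with weight $\Phi\beta^J/(n_JR)$. Row sums stay at most one because $n_J\ge\Phi\beta^J$, and column sums do so by (6).

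Let $A$ be the resulting transit matrix on all $N$ nodes. The total inlet of the pool is $a_0=R(1-\beta)-\Phi\beta^J\ge0$. Flow entering the pool makes $i$ visits there with probability $(1-\beta)\beta^{i-1}$. Consequently
$$\begin{aligned}f_A(y)&=\Phi(1-\beta)\sum_{i=1}^J\beta^{i-1}y^i+(\Phi\beta^Jy^J+a_0)\frac{(1-\beta)y}{1-\beta y}+k(1-y)^2e(y)\\&=(\Phi+a_0)\frac{(1-\beta)y}{1-\beta y}+k(1-y)^2e(y).\end{aligned}$$

The inlet and outlet of $A$ are supported on the mesh, so its closure $W$ is a weight matrix for the hybrid. Every cycle of $A$ lies in the pool or in one copy of $B$. Hence $\det(I-yA)=(1-\beta y)\det(I-yA_B)^k$, and (4) becomes

$$\det(I-yW)=(1-y)\det(I-yA_B)^k\left[1-\frac{k}{\Phi+a_0}(1-\beta y)(1-y)e(y)\right]. \tag{8}$$

Since $k\le\Phi$, we can choose $J$, depending only on $B$ and $\delta$, so that the bracket has no zero in $|y|\le1/(r+\delta)$. The only zero of (8) in that disc is then the simple zero $y=1$. Thus $\mathrm{SLEM}(W)\le r+\delta$, and we may take $C=2(K+4)J^4$.

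If $r=0$, then (8) reads $\det(I-yW)=1-y$, so $\mathrm{SLEM}(W)=0$. In this case $2\Phi J^2=2(ck+4)(b+2)^4$. This proves Theorem 1(i). ∎

### B. The Modes Inside a Branch

For part (ii), assume $r>0$ and $N\le C'k$. Let $W$ be optimal, and fix an integer $t_0\ge1$. Consider the restriction $A$ of $W$ to one copy. By Dirichlet's simultaneous approximation theorem, there is $t\in\{t_0,2t_0,\dots,6^bt_0\}$ such that the $t$-th powers of all nonzero eigenvalues of $A$ have arguments in $[-\pi/3,\pi/3]$. Then $\operatorname{tr}A^t\ge r^t/2$.

At least $6^{-b}k$ copies share the same $t$, so (2) gives
$$6^{-b}k\,r^t/2\le1+N(\rho^*)^t .$$
For large $k$, the left side is at least $2$. It follows that $\rho^*\ge r\,(4\cdot6^bC')^{-1/t_0}$. Letting $t_0$ grow proves (ii).

For part (iii), a partition into paths gives a nilpotent admissible matrix when each path is made a line. Conversely, let $A$ be admissible and nilpotent. By Birkhoff's theorem, the support of its closure contains a permutation. Each cycle of this permutation has an arc outside the support of $A$, and every such arc goes from a port to a port. Deleting these arcs leaves the required paths. ∎

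### C. The Reduction

Let $H$ be a connected graph with $n\ge3$ vertices, two of which, $s$ and $t$, have degree one. Deciding whether $H$ has a Hamiltonian path is NP-complete: add pendant vertices in the version with prescribed ends [12]. Any Hamiltonian path of $H$ has ends $s$ and $t$.

Given an integer $m\ge2$, let $\ell$ be the least integer with $(2/3)^\ell<1/(32m)$. Let $Q=2^q$ be the least power of two with $Q\ge(256\,m\,n^\ell)^6$, so that $q\ge48$. Put
$$D=8qm,\qquad k=8Q^4,\qquad N=Q^9 .$$

We define graphs $B_0,\dots,B_\ell$, each with two *terminals*. The graph $B_0$ is a path with $D$ edges, and its terminals are its ends. To form $B_{i+1}$:

1. Take a copy of $B_i$ for each vertex $v$ of $H$, with terminals $v'$ and $v''$.
2. For each edge $uv$ of $H$, join each of $u',u''$ to each of $v',v''$, omitting all such links at $s'$ and $t''$.
3. Make $s'$ and $t''$ the terminals of $B_{i+1}$.

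Let $B=B_\ell$, with its terminals as ports, and let $\mathcal G=\mathcal G(B,k,N)$. The branch has $b=n^\ell(D+1)\le n^\ell m\sqrt Q\le Q$ nodes. The network can be built in time polynomial in $N$, and $N=n^{O(\log m)}$.

*Proposition 1:* If $H$ has a Hamiltonian path, then $\rho^*(\mathcal G)=0$. Otherwise $\rho^*(\mathcal G)>1-1/m$.

In the first case, induction shows that each $B_i$ has a Hamiltonian path between its terminals. Thus $r(B)=0$. Theorem 1(i) applies because $2(2k+4)(b+2)^4\le640Q^8\le N$.

For the second case, we assume from now on that $H$ has no Hamiltonian path and that some weight matrix has $\mathrm{SLEM}(W)\le1-1/m$. We derive a contradiction. Put $\sigma=1/Q$ and $\eta=1/(256m)$. The choice of $Q$ gives

$$\sigma<\eta^6/(2n). \tag{9}$$

### D. A Copy with Few Late Returns

Consider the random walk with transition matrix $W$, killed when it leaves a given copy of $B$. A *late return* is a visit to the starting node at a time at least $D$.

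*Lemma 1:* There is a copy whose submatrix $A$ satisfies $\rho(A)<1$ and $\operatorname{tr}A^D\le\sigma$, and in which a late return has probability at most $\sigma$ from every node.

*Proof:* For $i\ge D$ we have $N(1-1/m)^i\le2^{9q}e^{-8q}<1$. Thus the right side of (2) is at most $2$. Put $T=2Q^3$. Averaging over the copies gives one with
$$\sum_{D\le i<T}\operatorname{tr}A^i\le\frac{2T}{k}=\frac\sigma2 .$$

In this copy, from any start, the expected number of visits to a node $x$ before time $T$ is at most $\sum_{i<T}(A^i)_{xx}\le D+1$. The probability of surviving until time $T$ is therefore at most $b(D+1)/T\le Q^2/T=\sigma/2$. In particular, $\rho(A)<1$. A late return either occurs before time $T$ or requires survival until time $T$. Each event has probability at most $\sigma/2$. ∎

We now work in this copy. A *block of level $i$* is one of the copies of $B_i$ used in its construction. The *interior* of a block consists of its nodes other than the two terminals. Interior nodes have no neighbors outside the block.

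A *crossing* is a walk from one terminal to the other through the interior. Every crossing has at least $D$ steps. This is clear at level zero, and at higher levels a crossing contains a crossing of the sub-block indexed by $s$.

For each terminal of a block $U$, consider the probability that the walk started there begins with a crossing. Let $p(U)$ be the larger of the two probabilities and $\bar p(U)$ the smaller. Crossing and then crossing back is a late return. Hence $p(U)\bar p(U)\le\sigma$, and

$$\bar p(U)\le\sqrt\sigma. \tag{10}$$

An *excursion* of $U$ starts at a terminal and stops at the first positive time at which it is not in the interior. Let $\mu_U$ be the sum of the two excursion laws, one for each terminal. It has total mass two.

*Lemma 2:* Under $\mu_U$, the expected number of visits to each node of $U$, counted before the stopping time, is exactly one.

*Proof:* A terminal is counted only at time zero. Let $S$ be the interior, and let $x,x'$ be the terminals. The column sums of $W$ give
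$$\mathbf 1^\top=\mathbf 1^\top W_{SS}+W_{xS}+W_{x'S}.$$
Since $\rho(W_{SS})<1$, the vector of expected visits is $(W_{xS}+W_{x'S})(I-W_{SS})^{-1}=\mathbf 1^\top$. ∎

### E. Crossing Probabilities

The next two lemmas bound the crossing probabilities in opposite directions.

*Lemma 3:* Every block $U$ of level zero has $p(U)\ge1/(32m)$.

*Proof:* Write $U$ as the path $x_0,\dots,x_D$. The row and column sums at each interior node are equal, so
$$\varphi=W_{x_i,x_{i+1}}-W_{x_{i+1},x_i}$$
does not depend on $i$. By Lemma 2, $\varphi$ is the expected net number of steps across this edge under $\mu_U$. That number is $\pm1$ for a crossing and zero for any other excursion. Hence $|\varphi|=p(U)-\bar p(U)\le p(U)$.

The submatrix on the $D-1$ interior nodes is tridiagonal. Replace each pair of opposite off-diagonal entries by their geometric mean. This gives a symmetric matrix $M$ with the same eigenvalues. As $D$ is even,
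$$\lambda_{\max}(M)^D\le\operatorname{tr}M^D\le\operatorname{tr}A^D\le2^{-q}.$$
Therefore $\lambda_{\max}(M)\le2^{-1/(8m)}\le1-1/(16m)$.

The entries of the original submatrix sum to at least $D-3$. Each replacement lowers the sum by at most $|\varphi|$, since $(\sqrt x-\sqrt y)^2\le|x-y|$. The Rayleigh quotient of $\mathbf 1$ now gives
$$\lambda_{\max}(M)\ge1-\frac2{D-1}-|\varphi| .$$
Since $2/(D-1)\le1/(32m)$, we obtain $|\varphi|\ge1/(32m)$. ∎

*Lemma 4:* Let $U$ be a block of positive level with $p(U)\le\theta$, where $\theta\ge1/(32m)$. Then one of its $n$ sub-blocks $U_v$ has $p(U_v)\le2\theta/3$.

*Proof:* Suppose that $p(U_v)>2\theta/3$ for every vertex $v$ of $H$. We will construct a Hamiltonian path in $H$. Note that $\theta\ge8\eta$, so $p(U_v)\ge\eta$.

Name the terminals of $U_v$ as $v^-$ and $v^+$, so that a crossing from $v^-$ to $v^+$ has probability $p(U_v)$. Call this a *forward crossing*. Let $h(x,y)$ be the probability that the walk from $x$ visits $y$ before leaving $U$, where a visit at time zero is allowed.

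We will use the following rule. Take a closed sequence of moves, each of which is a forward crossing or a passage measured by $h$, and suppose that at least one is a crossing. Then the product of their probabilities is at most $\sigma$. Indeed, by the strong Markov property this product is the probability of making the moves in order, and doing so gives a late return.

*Any two sub-blocks are often crossed together.* Write $\mu=\mu_U$. Let $E_v$ be the set of excursions that contain a forward crossing of $U_v$. By Lemma 2, the expected number of such crossings is $p(U_v)$. Each one except the last starts a late return to $v^-$. By Lemmas 1 and 2, the expected number of visits that start such a return is at most $\sigma$. Thus
$$\mu(E_v)\ge p(U_v)-\sigma .$$

Every excursion in $E_v$ is either a crossing of $U$ or a late return to a terminal of $U$. By (10), the union of all the sets $E_v$ has measure at most $\theta+\sqrt\sigma+2\sigma$. For $u\ne v$, it follows from (9) that
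$$\mu(E_u\cap E_v)\ge\theta/3-\sqrt\sigma-4\sigma\ge2\eta .$$

On $E_u\cap E_v$, a forward crossing of one sub-block precedes a forward crossing of the other. Therefore
$$\mu(E_u\cap E_v)\le p(U_u)\,h(u^+,v^-)+p(U_v)\,h(v^+,u^-).$$
For distinct $u,v$, write $u\prec v$ if $h(u^+,v^-)\ge\eta$. We have shown that every pair satisfies $u\prec v$ or $v\prec u$.

*The relation $\prec$ is a linear order.* A cycle of length two or three in $\prec$, with the forward crossings inserted, would give a closed sequence of moves with product at least $\eta^6>\sigma$. So no such cycle exists. Thus $\prec$ is a tournament without directed triangles, which is a linear order.

*Consecutive vertices are adjacent in $H$.* Let $u\prec v$ be consecutive, and suppose that $uv$ is not an edge. Every walk in $U$ from $u^+$ to $v^-$ then visits a terminal of a third sub-block. Summing over these terminals $x$ gives
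$$\eta\le h(u^+,v^-)\le\sum_xh(u^+,x)\,h(x,v^-).$$
Hence there are $w\notin\{u,v\}$ and $x\in\{w^-,w^+\}$ such that $h(u^+,x)$ and $h(x,v^-)$ are both at least $\eta/(2n)$.

Since $u$ and $v$ are consecutive, either $w\prec u$ or $v\prec w$. Consider the closed sequence
$$\begin{aligned}&u^-\to u^+\to x\to w^+\to u^-&&\text{if }w\prec u,\\&v^-\to v^+\to w^-\to x\to v^-&&\text{if }v\prec w .\end{aligned}$$
In each case the third move is either empty or a forward crossing of $U_w$. The product of the probabilities is at least $\eta^4/(2n)>\sigma$, which violates the rule.

The order $\prec$ is therefore a Hamiltonian path of $H$, contrary to our assumption. ∎

### F. Completion of the Proofs

The whole copy is a block of level $\ell$ with $p\le1$. Apply Lemma 4 with $\theta=1,\,2/3,\dots,(2/3)^{\ell-1}$ in turn. All these values are at least $1/(32m)$. We reach a block of level zero with $p\le(2/3)^\ell<1/(32m)$, contradicting Lemma 3. This proves Proposition 1.

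For fixed $m\ge1/\varepsilon$, the reduction takes polynomial time. This proves Theorem 2. ∎

For Corollary 1, the optimal gap is $1$ in the first case of Proposition 1 and less than $1/m$ in the second. Suppose that the diagonal weights must be at least $1/2$. Then $(I+W)/2$ gives gap $1/2$ in the first case, and the bound in the second case still holds. In either setting, approximation within a factor $\sqrt{m/2}$ decides whether $H$ has a Hamiltonian path. Taking $m$ to be a large constant proves the first statement.

Now take $m=2^{\lceil\sqrt n\rceil}$. Then $\log N=\Theta(\sqrt n\log n)$, so $\sqrt{m/2}\ge N^{c_0/\log\log N}$ for a constant $c_0>0$ and all large $n$. An algorithm with this approximation factor and running time polynomial in $N$ would decide Hamiltonicity in time $2^{o(n)}$. This is impossible under the Exponential Time Hypothesis [13]. ∎

## V. NUMERICAL RESULTS

This section evaluates Theorem 1 for two simple branches. The values are calculated exactly, without simulation.

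First let $B$ be a star with $L$ leaves whose center is the only port. The constraints at a leaf force the two weights on its link to be equal, so admissible matrices are symmetric. By convexity and monotonicity of the largest eigenvalue, it is optimal to use one weight $w$ on all links and no self-weight at the center. The largest eigenvalue $r$ then satisfies $r(r-1+w)=Lw^2$. A real solution $w$ requires $r\ge4L/(4L+1)$. Equality holds at the admissible value $w=r/(2L)$.

Next let $B$ be a path whose two ends are ports. Then $r(B)=0$ by Theorem 1(iii). Symmetric weight matrices behave very differently. Each copy of a branch has an eigenvalue at least $1-c/b$, by the Rayleigh quotient of $\mathbf 1$. For $k\ge2$, Cauchy interlacing therefore gives $\mathrm{SLEM}\ge\max\{r(B),\,1-c/b\}$.

| Branch | $r(B)$ | Lower bound for symmetric weights |
|---|---|---|
| Star, $L=3$ | $12/13\approx0.923$ | $12/13$ |
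| Star, $L=20$ | $80/81\approx0.988$ | $80/81$ |
| Path, $b=100$, two ports | $0$ | $0.98$ |

In particular, symmetric weight matrices are slow on all the networks of our reduction, whether or not $H$ has a Hamiltonian path.

## VI. CONCLUSION

For hybrids with many identical branches and a large complete mesh, the best convergence factor with nonnegative weights is determined, in the limit, by a single branch. Nonsymmetric weights on the mesh cancel the remaining slow modes.

This mechanism makes the general nonnegative FDC problem intractable. Unless P = NP, no polynomial-time method can tell whether a network averages exactly in finite time or necessarily has SLEM above $1-\varepsilon$. In particular, the semidefinite approach to symmetric weights has no efficient counterpart for general doubly stochastic weights.

Our lower bounds use nonnegativity, and our construction uses a dense mesh. The complexity of FDC with signed nonsymmetric weights, and its complexity on networks of bounded degree, are not settled here.
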